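# The Dependence of Responses on the Remote Past in Stimulus Sampling Theory for a Continuum of Responses

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper asks how far back one must know a subject's responses in order to predict the next one in Suppes' stimulus sampling theory for a continuum of responses [15]. Suppes treats noncontingent reinforcement with a single stimulus element and cuts the response interval into two parts. In estimating the learning parameter $\theta$ he remarks that the resulting two-valued sequence is a chain of infinite order. The classical theory of such chains, due to Doeblin and Fortet [7] and adapted to learning models by Lamperti and Suppes [13], requires the influence of the remote past to die out quickly. Whether this chain has that property seems not to have been asked.

Let $\varepsilon_m$ be the supremum of the differences in response probability after two histories which agree on the last $m$ trials. Since one effective reinforcement erases all earlier conditioning, one expects $\varepsilon_m$ to decrease geometrically. This expectation can fail completely.

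I assume that the state of conditioning, measured by the probability it gives to one of the two response classes, stays away from 0 and 1. I also assume that it has a density which is positive inside its range and behaves like a power at the two ends. Each end then has an explicit critical value of $\theta$, and I exclude these two values. Above both of them the decrease is geometric. Otherwise everything depends on the highest order $\beta$ to which the density vanishes at an end whose critical value exceeds $\theta$:

- For $\beta<1$, $\varepsilon_m$ lies between two negative powers of $m$.
- For $\beta=1$, $\log(1/\varepsilon_m)$ is of the exact order $\sqrt{\log m}$.
- For $\beta>1$, $\varepsilon_m$ does not tend to zero at all.

With finitely many states and positive transition probabilities the decrease is always geometric, a result which goes back to Harris [9]. The filter stability theorems of Atar and Zeitouni [1] and of Chigansky and Liptser [4] allow a continuum of states but assume a bounded transition density. There is no such density here, because the state is unchanged with probability $1-\theta$. Chains with discontinuous transition probabilities have been obtained from deterministic constraints on the hidden process (see [8]) and from hidden processes with long memory [11]. Neither feature is present here.

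The closest earlier work is in population genetics. Along a run of identical responses, the conditional distribution of the state obeys Kingman's recursion for selection and mutation [12], and the critical values below are his thresholds for condensation. Dereich and Mörters [6] describe how the condensate forms, Yuan [16] allows random mutation probabilities, and Coron and Hénard [5] allow a periodic environment. To find $\varepsilon_m$ one must control this recursion uniformly over all sequences of two opposite selections. As far as I know, the second threshold at $\beta=1$ and the rate at that threshold are new.

The second section gives the assumptions and the main theorem. The third contains general estimates and disposes of the geometric case. The fourth and fifth prove the remaining upper and lower bounds, and the sixth applies them to the two kinds of apparatus described in [15]. The linear model is treated for comparison in the Appendix.

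## 2. Assumptions and Notation.

Let $K(x;z)$ be the smearing distribution on $[a,b]$, $f$ the density of noncontingent reinforcement, and $0<\theta<1$. Fix a point $c_0$ of the interval, and record a response as 1 if it falls in $[a,c_0]$ and as 0 otherwise. Put $p(z)=K(c_0;z)$, and let $\mu$ be the distribution of $p(z)$ when $z$ has density $f$. For one stimulus the axioms of [15] reduce to the following.

**C.** *After each trial the state $p$ is replaced, with probability $\theta$, by an independent sample from $\mu$. Otherwise it is unchanged.*

**R.** *In state $p$ the recorded response is 1 with probability $p$.*

Both probabilities are independent of earlier events. Throughout Sections 2–5 I make one further assumption.

**Regularity Hypothesis.** *The support of $\mu$ is an interval $[p_-,p_+]$ with $0<p_-<p_+<1$. The measure $\mu$ has a density which is bounded away from zero on compact subsets of $(p_-,p_+)$. Near each end $\tau\in\{+,-\}$ this density lies between two positive multiples of $|p-p_\tau|^{\beta_\tau}$, where $\beta_\tau>-1$.*

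Write $P_\nu$ for probabilities when the initial state has distribution $\nu$ on $[p_-,p_+]$. Then $P=P_\mu$ describes the process at asymptote. A *word* is a finite sequence of zeros and ones, and
$$\varepsilon_m=\sup|P(1\mid vw)-P(1\mid v'w)|,$$
where $w$ has length $m$ and $v,v'$ are arbitrary, possibly empty, words. The sequence $\varepsilon_m$ is nonincreasing. Define
$$\frac1{\theta_+}=\int\frac{p_+}{p_+-p}\,d\mu,\qquad \frac1{\theta_-}=\int\frac{1-p_-}{p-p_-}\,d\mu .$$
Thus $\theta_\tau>0$ exactly when $\beta_\tau>0$. Call the end $\tau$ *trapping* if $\theta<\theta_\tau$. The letters $c,C$ denote positive constants which depend on $\mu$ and $\theta$ and may change at each occurrence.

**Main Theorem.** *Assume the Regularity Hypothesis, and let $\theta\ne\theta_+,\theta_-$.*

*(i) If neither end is trapping, then $\varepsilon_m\le Ce^{-cm}$.*

*Otherwise let $\beta$ be the largest exponent of a trapping end.*

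*(ii) If $\beta<1$, then $c/m\le\varepsilon_m\le Cm^{-c}$.*

*(iii) If $\beta=1$, then $c\,e^{-C\sqrt{\log m}}\le\varepsilon_m\le Ce^{-c\sqrt{\log m}}$.*

*(iv) If $\beta>1$, then $\varepsilon_m\ge c$ for all $m$.*

Thus, apart from the critical values, the Doeblin–Fortet condition $\sum\varepsilon_m<\infty$ holds exactly when $\theta>\max(\theta_+,\theta_-)$. In case (iv) no version of the response probability given the infinite past is continuous. For $P(1\mid vw)$ is an average of any such version over pasts ending in $w$, so that continuity would force $\varepsilon_m\to0$.

Some further notation is needed. For a word $w$ of length $n$ put
$$L_p(w)=\prod_{t=1}^np^{w_t}(1-p)^{1-w_t},\qquad \bar L(w)=\max_{p_-\le p\le p_+}L_p(w),\qquad M(w)=\lambda\int L_p(w)\,d\mu,$$
where $\lambda=\theta/(1-\theta)$. Let $Z(w)$ be the sum of $M(w^1)\cdots M(w^k)$ over all factorizations $w=w^1\cdots w^k$ into nonempty words, with $Z=1$ for the empty word. The *breaks* between factors represent effective reinforcements. For an end $\tau$ put
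$$\gamma_\tau=1+\beta_\tau,\qquad L_\tau=L_{p_\tau},\qquad M_\tau=M/L_\tau,\qquad Z_\tau=Z/L_\tau .$$
When a word is fixed, the argument $(s,t)$ stands for $w_{s+1}\cdots w_t$. Subwords always consist of consecutive letters.

Decomposition at the last effective reinforcement gives $P_\nu(w_1\cdots w_t)=(1-\theta)^{t-1}u(t)$, where
$$u(t)=g(t)+\sum_{0<s<t}u(s)M(s,t),\qquad g(t)=\int L_p(0,t)\,d\nu .\tag{1}$$
For any $g$ the solution of (1) is $u(t)=\sum_{0<s\le t}g(s)Z(s,t)$. For $\nu=\mu$ it is $Z(0,t)/\lambda$. Conditioning on earlier responses merely changes $\nu$. Finally,
$$q=\sum_{n\ge1}M_+(1^n)=\lambda\Big(\frac1{\theta_+}-1\Big)\tag{2}$$
is less than 1 if $\theta<\theta_+$ and greater than 1 if $\theta>\theta_+$. Each statement about the end $+$ has a counterpart for the end $-$, obtained by exchanging zeros and ones.

## 3. General Theorems.

We begin with elementary estimates. Put $\alpha=\max(1,\gamma_+,\gamma_-)$.

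**Theorem 1.** *Let $w$ have length $n\ge1$.*

*(a) $cn^{-\alpha}\bar L(w)\le M(w)\le\lambda\bar L(w)$, and $M_\tau(w)\ge cn^{-\gamma_\tau}$.*

*(b) If $w=vv'$ with $v,v'$ nonempty, then $M(w)\le Cn^{2\alpha}M(v)M(v')$ and*
$$Z(v)Z(v')\le Z(w)\le Cn^{2\alpha}Z(v)Z(v').$$

*(c) Suppose $w$ has at least $(p_++\delta)n-B$ ones, where $\delta>0$. Then $M_+(w)\le Cn^{-\gamma_+}$, and appending or changing one letter alters $M_+(w)$ by at most $Cn^{-\gamma_+-1}$. Here $C$ depends also on $\delta$ and $B$.*

**Proof:** The function $p\mapsto\log L_p(w)$ has Lipschitz constant $Cn$. The $1/n$-neighborhood of any point of the support has measure at least $cn^{-\alpha}$, and that of $p_\tau$ has measure at least $cn^{-\gamma_\tau}$. This gives (a).

The first inequality of (b) follows from (a) and $\bar L(w)\le\bar L(v)\bar L(v')$. The product $Z(v)Z(v')$ accounts for the factorizations with a break between $v$ and $v'$. Inserting this break into the other factorizations gives the upper bound for $Z(w)$.

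Under the hypothesis of (c), concavity of $\log L_p$ yields
$$L_p(w)/L_+(w)\le Ce^{-cn(p_+-p)}.\tag{3}$$
Appending or changing a letter multiplies the left side by $1+O(p_+-p)$. Integration gives both assertions. Q.E.D.

If the proportion of ones in a word is $\rho$, call $\rho-p_+$ its *$+$ excess* and $p_--\rho$ its *$-$ excess*. The next theorem shows that a long stretch without effective reinforcement is improbable unless the responses in it have positive excess at a trapping end. The proof compares a varying environment with its time average, a device familiar in the theory of principal eigenvalues (compare [10]).

**Theorem 2.** (Growth Theorem) *Suppose that $\theta\ne\theta_\pm$ and that every trapping end has $\beta_\tau\le1$. There are $\eta,\kappa>0$, with $2\eta<\min(p_-,1-p_+)$, for which the following holds. Call a word* neutral *if its excess at every trapping end is at most $2\eta$. Then every neutral word of length $n$ satisfies*
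$$Z(w)\ge ce^{\kappa n}\bar L(w).\tag{4}$$

**Proof:** Put $\ell_\rho(p)=p^\rho(1-p)^{1-\rho}$, let $\bar\ell_\rho$ be its maximum on $[p_-,p_+]$, and define
$$m_k(\rho)=\lambda\int(\ell_\rho/\bar\ell_\rho)^k\,d\mu,\qquad \zeta_0=1,\qquad \zeta_n(\rho)=\sum_{k=1}^nm_k(\rho)\,\zeta_{n-k}(\rho).$$
By Theorem 1(b), $Z(w)\ge cn^{-2\alpha}Z(w')$ for every cyclic shift $w'$ of $w$. Now $Z(w)$ is the integral of $\prod_tp_t^{w_t}(1-p_t)^{1-w_t}$ against a measure on sequences of states which does not depend on $w$. Taking the geometric mean over the $n$ shifts and applying Hölder's inequality, we get
$$Z(w)\ge cn^{-2\alpha}\bar L(w)\,\zeta_n(\rho),\tag{5}$$
where $\rho$ is the proportion of ones in $w$.

Let $G(\rho)=\sum_km_k(\rho)$. There are three cases.

- If $p_-<\rho<p_+$, then $\ell_\rho(p)/\bar\ell_\rho\ge e^{-C(p-\rho)^2}$. So $m_k(\rho)$ is at least of order $k^{-1/2}$, and $G(\rho)=\infty$.
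- If $\rho=p_\tau$ with $\tau$ trapping, the same inequality gives $m_k\ge ck^{-\gamma_\tau/2}$. Since $\gamma_\tau\le2$, again $G(\rho)=\infty$.
- If $+$ is not trapping and $\rho\ge p_+$, then $\ell_\rho(p)/\bar\ell_\rho\ge p/p_+$, so $G(\rho)\ge q>1$. The end $-$ is similar.

Since $G$ is lower semicontinuous, for small $\eta$ it exceeds 1 on the whole compact set of neutral proportions. By compactness there are $n_0$ and $\kappa>0$ with $\sum_{k\le n_0}m_k(\rho)e^{-2\kappa k}\ge1$ on this set. Induction gives $\zeta_n(\rho)\ge ce^{2\kappa n}$, and (4) follows from (5). Q.E.D.

For a trapping end $\tau$, call a word of length $n$ *$\tau$-typical* if all its subwords of length at least $\sqrt n$ have $\tau$ excess greater than $\eta$. Call it *atypical* if it is typical for no trapping end.

**Corollary.** *Under the hypotheses of Theorem 2, with $\kappa$ decreased if necessary,*
$$Z_\tau(w)\ge ce^{\kappa\sqrt n}\quad\text{if $\tau$ is trapping and $w$ is not $\tau$-typical,}\tag{6}$$
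$$M(w)\le Ce^{-\kappa\sqrt n}Z(w)\quad\text{if $w$ is atypical.}\tag{7}$$

**Proof:** A word whose $\tau$ excess is at most $\eta$ is either neutral or has positive excess at the other end. In the second case $\bar L/L_\tau$ is exponentially large in its length. In both cases, therefore, $Z_\tau$ is exponentially large. Apply this to an offending subword of $w$, and apply Theorem 1(a) to the two remaining pieces, to obtain (6).

If $w$ is neutral, (7) follows from (4). If not, then $\bar L(w)=L_\tau(w)$ for a trapping $\tau$, and (7) follows from (6). Q.E.D.

The next theorem is Doeblin's coupling argument applied to the conditioned process.

**Theorem 3.** *Let $w$ have length $m$, and suppose that $\sum_{s<t\le m}L_p(s,t)/Z(s,t)\le B$ for all $s$ and $p$. Then for all $\nu,\nu'$*
$$|P_\nu(1\mid w)-P_{\nu'}(1\mid w)|\le\Big(\frac B{1+B}\Big)^{m-1}.$$

**Proof:** Given $w$, the states form a Markov process whose transitions do not depend on $\nu$. If the state on trial $s<m$ is $p$, the conditional probability that the reinforcement on that trial is effective is
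$$\frac{Z(s,m)}{Z(s,m)+\sum_{s<t\le m}L_p(s,t)Z(t,m)}.$$
This is at least $1/(1+B)$, because $Z(s,m)\ge Z(s,t)Z(t,m)$. After an effective reinforcement the new state does not depend on $p$. Two copies of the process can therefore be made to coalesce with probability at least $1/(1+B)$ at each step. Q.E.D.

If neither end is trapping and $\theta\ne\theta_\pm$, every word is neutral. Then $B$ is bounded by (4), and part (i) of the Main Theorem follows.

## 4. Upper Bounds with a Trapping End.

In this section $\theta\neq\theta_\pm$, some end is trapping, and $\beta\le1$. Put $\Lambda(n)=1$ if $\beta<1$ and $\Lambda(n)=\log n$ if $\beta=1$.

Effective reinforcements may now be rare in the conditioned process, and coalescence no longer suffices. Instead we estimate the cost of exchanging the futures of two histories. Given a word $w$ and a nonempty word $x$, let $N(v,x)$ be the part of $Z(vwx)$ which comes from factorizations whose breaks all immediately follow letters of $w$.

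**Theorem 4.** (Interchange Theorem) *Let $+$ be trapping and let $w$ have sufficiently large length $n$. Let $v,v',x,x'$ have lengths at most $2n$, with $x,x'$ nonempty. Suppose that all subwords of $vwx$ and of $v'wx'$ of length at least $n/4$ are $+$-typical. Then*
$$N(v,x)\,N(v',x')\le C\Lambda(n)\,N(v,x')\,N(v',x).$$

**Proof:** Let $w$ occupy the positions $1,\dots,n$. A factorization is an increasing path from $-|v|$ to $n+|x|$ whose other points lie in $[1,n]$. A step $(s,t)$ has weight $M(s,t)$.

Let $U(s)$ be the total weight of paths from the starting point to $s$, and $V(t)$ that of paths from $t$ to the final point. Both are zero at points which cannot be visited. Define $U',V'$ in the same way for $v'wx'$. For each $i\in[1,n]$,
$$N(v,x)=\sum_{s\le i<t}U(s)M(s,t)V(t),\tag{8}$$
and similarly for the other three quantities. Rescale $V$ and $V'$ so that $N(v,x)=N(v',x')=1$. We must show that $N(v,x')N(v',x)\ge c/\Lambda(n)$.

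The paths in $vwx$ and in $v'wx'$ now carry two probability laws, and the terms of (8) give the distribution of the step across $i$. Let $n/4\le i\le3n/4$. A step across $i$ with an end outside $[1,n]$ is typical by hypothesis. For the other steps $U(s)Z(s,t)V(t)\le1$. So by (7), under either law,
$$\Pr(\text{the step across $i$ is atypical and has length}\ge l)\le C\sum_{k\ge l}ke^{-\kappa\sqrt k}.\tag{9}$$

*Choice of $i$.* Let $l(i)\le5n$ be the least integer such that, under each law, the step across $i$ has length at most $l(i)$ with probability at least $1/2$. Choose $i\in[n/4,3n/4]$ to maximize $l(i)-50|i-\lfloor n/2\rfloor|$. Then $|i-\lfloor n/2\rfloor|\le n/10$, and
$$l(i')\le l(i)+50|i'-i|\qquad(n/4\le i'\le3n/4).\tag{10}$$

Let $l_0$ be a large constant. Suppose first that $l(i)\le l_0$. Inserting the point $i$ into the step across it, we find from Theorem 1(b) that $U(i)V(i)\ge c$ and $U'(i)V'(i)\ge c$. Hence
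$$N(v,x')N(v',x)\ge U(i)V'(i)\,U'(i)V(i)\ge c .$$

Suppose now that $l(i)>l_0$. Under one of the laws, say the first, the step across $i$ has length at least $l(i)$ with probability greater than $1/2$. By (9) there is a trapping end $\tau$ such that, with probability at least $1/8$, the step is also $\tau$-typical. Reflecting time if necessary, we may suppose that with probability at least $1/16$ it satisfies in addition $t-i\ge i+1-s$.

Write $\gamma=\gamma_\tau\le2$. From now on compute all weights with $M_\tau$ in place of $M$, and rescale as before. This changes neither the two laws nor the ratio to be estimated.

Group the steps just described according to the power of two $h$ for which $h<t-i\le2h$. Let $\pi_h$ be the probability of a group, and consider only those $h$ with $\pi_h>0$. Then $l(i)/4\le h\le3n$ and $\sum\pi_h\ge1/16$. Put $h'=\min(h,\lfloor n/10\rfloor)\ge ch$, and
$$U_h=\sum_{i-2h<s\le i}U(s),\qquad V_h=\sum_{i+h<t\le i+2h}V(t),$$
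$$U'_h=\sum_{i-54h\le s\le i+h'}U'(s),\qquad V'_h=\sum_{i<t\le i+55h}V'(t).$$
By Theorem 1(c), $\pi_h\le Ch^{-\gamma}U_hV_h$. I claim that
$$h^{-\gamma}U'_hV'_h\ge c/\Lambda(n).\tag{11}$$

Granting this, we finish as follows. For fixed $s\le i<t$, the sum of $h^{-\gamma}$ over powers of two with $57h\ge t-s$ is at most $C(t-s)^{-\gamma}\le CM_\tau(s,t)$. So (8) gives
$$N(v,x')\ge c\sum_hh^{-\gamma}U_hV'_h .$$
The same formula at the point $i+h'$ gives $N(v',x)\ge ch^{-\gamma}U'_hV_h$ for each $h$. Therefore
$$N(v,x')N(v',x)\ge c\sum_h(h^{-\gamma}U_hV_h)(h^{-\gamma}U'_hV'_h)\ge\frac c{\Lambda(n)}\sum_h\pi_h ,$$
as required.

*Proof of (11).* Let $\Omega=(i,i+h']$, and restrict $U'$ and $V'$ to the ranges which define $U'_h$ and $V'_h$. By the weak type inequality of Hardy and Littlewood, there is a point $i'$ in the middle half of $\Omega$ such that for every $k\ge1$
$$\sum_{|s-i'|\le k}U'(s)\le\frac{CkU'_h}h,\qquad\sum_{|t-i'|\le k}V'(t)\le\frac{CkV'_h}h .\tag{12}$$
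By (10), the steps across $i'$ of length at most $54h$ have probability at least $1/2$ under the second law. Their ends lie in the restricted ranges. They are of three kinds.

First, there are the $\tau$-typical steps. By Theorem 1(c) and (12), those with length between $k$ and $2k$ contribute at most $Ck^{2-\gamma}U'_hV'_h/h^2$. Summing over powers of two $k\le54h$ gives at most $C\Lambda(n)h^{-\gamma}U'_hV'_h$.

Second, there are the steps which are not $\tau$-typical and have both ends in $\Omega$. Here $U'(t)\ge U'(s)Z_\tau(s,t)$ and $V'(s)\ge M_\tau(s,t)V'(t)$. By (6) and (12) such a step has probability at most
$$Ce^{-\kappa\sqrt{t-s}}\,U'(t)V'(s)\le Ce^{-\kappa\sqrt{t-s}}(t-s)^2\,U'_hV'_h/h^2 .$$
Their total is at most $Ch^{-2}U'_hV'_h\le Ch^{-\gamma}U'_hV'_h$.

Third, there are the steps which are not $\tau$-typical and have an end outside $\Omega$. Such a step covers a part of $\Omega$ of length at least $h'/4$, which exceeds $\sqrt{54h}$ when $l_0$ is large. Since $\pi_h>0$, the interval $\Omega$ lies in a $\tau$-typical step of length at most $4h$. So the part covered has $\tau$ excess greater than $\eta$, and our step cannot be typical for the other end. It is therefore atypical. By (9) the steps of this kind have total probability less than $1/4$ when $l_0$ is large.

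The first two kinds thus have probability at least $1/4$, which proves (11). Q.E.D.

To iterate this estimate I use Birkhoff's theorem [3], with cones of the kind employed by Liverani [14]. In a closed convex cone $\mathcal C$ of nonnegative functions, the Hilbert distance between $g$ and $g'$ is the infimum of $\log(r_2/r_1)$ over positive $r_1,r_2$ with $g'-r_1g\in\mathcal C$ and $r_2g-g'\in\mathcal C$. It bounds the oscillation of $\log(g'/g)$. Two standard facts are needed.

**B1.** *If a linear map takes the nonzero elements of one such cone into a subset of diameter $\Delta$ of another, it multiplies Hilbert distances by at most $\tanh(\Delta/4)$.*

**B2.** *Let $\mathcal C$ be defined by nonnegativity and a symmetric family of inequalities $g(t)\le e^{d(t,t')}g(t')$. Let positive functions $g,g'$ satisfy these inequalities with $\vartheta d$ in place of $d$, where $\vartheta<1$, and let $\sup(g'/g)\le D\inf(g'/g)$. Then their distance is at most $\log D+2\log\frac{1+\vartheta}{1-\vartheta}$.*

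The second follows directly from $(e^d-e^{\vartheta d})/(e^d-e^{-\vartheta d})\ge(1-\vartheta)/(1+\vartheta)$.

**Theorem 5.** *Under the assumptions of this section, for $m\geq 2$,*
$$\varepsilon_m\le C\exp\big(-c\log m/\sqrt{\Lambda(m)}\big).$$

**Proof:** Let $w$ have large length $m$, and append the letter $w_{m+1}=1$. Let $u,u'$ solve (1) for two initial distributions, and put $R=u'/u$. The ratio of the two response probabilities is $R(m+1)/R(m)$. Put
$$r=\lceil\log^2m\rceil,\qquad Y=\lfloor m^{1/(2\alpha+2)}\rfloor,$$
and call a subword of length $r$ a *window*.

Suppose first that every subword of $w$ of length $Y$ contains a neutral window. By Theorem 1 and (4), each such subword has $Z\ge cY^{-2\alpha}e^{\kappa r}\bar L\ge2\bar L$. Hence $L_p(s,t)/Z(s,t)\le CY^\alpha2^{-(t-s)/Y}$. Theorem 3 applies with $B\le C\sqrt m$ and gives the bound $e^{-c\sqrt m}$.

Otherwise some subword of length $Y$ contains no neutral window. Successive windows differ in their proportion of ones by at most $1/r$. So all its windows have excess greater than $2\eta$ at the same trapping end, which we take to be $+$. Let $T$ be the right end of the first later window which is neutral, or $T=m+1$ if there is none.

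In $(T-Y,T]$ every window except perhaps the last has $+$ excess greater than $2\eta$. Consequently every subword there of length at least $r^2$ has $+$ excess greater than $\eta$, and every subword of length at least $r^4$ is $+$-typical. This remains true when a run of ones is prefixed to any part of the stretch.

*Reduction to $[T-r,T]$.* Let $\omega$ be the oscillation of $\log R$ on $[T-r,T]$. Then
$$|\log R(m+1)-\log R(m)|\le\omega+C/m .\tag{13}$$
This is clear if $T=m+1$. If $T\le m$, let $t$ be $m$ or $m+1$, and consider the paths contributing to $u(t)$ which have no point in $[T-r,T]$. Insert the points $T-r$ and $T$, with an arbitrary factorization between them. By Theorem 1(a) and (4) this multiplies the weight by at least $cm^{-2\alpha}e^{\kappa r}$, and the original path can be recovered. These paths therefore form a fraction $O(1/m)$ of $u(t)$.

The rest of $u(t)$ is a combination of the $u(s)$, $T-r\le s\le T$, with nonnegative coefficients independent of the initial distribution. The same holds for $u'$, and (13) follows.

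*The cones.* To estimate $\omega$ we move the origin to $T-Y$, which only changes the initial distributions. Thus $T=Y$. Divide (1) by $L_+(0,t)$, keeping the names $u$ and $g$. Let $I_j=(T-2^j,T]$, and let $j_1$ be the largest integer with $2^{j_1}\le\sqrt Y$.

For $t\in I_{j_1}$, delete from $g(t)$ the contribution of the states $p<p_+-2^{-j_1}$. By (3) the amount deleted is at most $Ce^{-c\sqrt Y}$, whereas $u(t)\ge u(1)M_+(1,t)\ge cY^{-2}$. Since $u(s)Z_+(s,t)\le u(t)$, the deletion changes $u$ by a factor $1+O(Y^3e^{-c\sqrt Y})$. We may neglect this and work with the modified $g$ and $u$.

For $j_1/2\le j\le j_1$ and $t\in I_j$ put
$$g_j(t)=g(t)+\sum_{0<s\le T-2^j}u(s)M_+(s,t).$$
Then $u(t)=\sum_{s\in I_j,\,s\le t}g_j(s)Z_+(s,t)$ on $I_j$. Also $g_{j-1}=\Phi_jg_j$, where for a function $\psi$ on $I_j$ and $t\in I_{j-1}$
$$\Phi_j\psi(t)=\psi(t)+\sum_{\substack{s\le s'\\ s,s'\in I_j\setminus I_{j-1}}}\psi(s)Z_+(s,s')M_+(s',t).$$
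Let $\mathcal C_j$ be the cone of nonnegative functions on $I_j$ such that
$$\psi(t)\le\exp(B2^{-j}|t-t'|)\,\psi(t')\qquad(t,t'\in I_{j-1}),$$
and let $\mathcal C'_j$ be the same cone with $B/2$ in place of $B$.

By Theorem 1(a) and (c), if the constant $B$ is large, then $M_+(s,\cdot)\in\mathcal C'_j$ whenever $0<s\le T-2^j$. The modified $g$ lies in $\mathcal C_{j_1}$, and hence so does $g_{j_1}$. Restriction takes $\mathcal C_j$ into $\mathcal C'_{j-1}$. It follows that $\Phi_j\mathcal C_j\subset\mathcal C'_{j-1}$.

*The diameter.* Put $n=2^{j-2}$ and let $\psi\in\mathcal C_j$ be nonzero. I claim that $\Phi_j\psi$ is within a bounded factor of a nonnegative combination of functions
$$t\mapsto M_+(v\,w_{T-2n+1}\cdots w_t),\qquad|v|\le2n .$$
The terms $M_+(s',\cdot)$ have this form already. The term $\psi$ is within a bounded factor of a constant on $I_{j-1}$, and by Theorem 1 so is the function with $v=1^n$. This proves the claim.

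The map $\Phi_{j-1}$ takes the displayed function to $t\mapsto N(v,x)/L_+(v\tilde wx)$. Here $\tilde w$, the middle word of $N$, is the word on $I_{j-1}\setminus I_{j-2}$, and $x$ is the word on $(T-n,t]$. Since $n/4\ge r^4$, Theorem 4 applies, and its inequality extends to nonnegative combinations.

Thus any two nonzero functions in $\Phi_{j-1}\Phi_j\mathcal C_j$ satisfy the hypothesis of B2 with $\vartheta=1/2$ and $D=C\Lambda(m)$. The image has diameter at most $\Delta=\log(C\Lambda(m))$, and
$$\tanh(\Delta/4)\le1-c/\sqrt{\Lambda(m)} .$$
There are at least $c\log m$ double steps between $j_1$ and $j_1/2$, and the last interval $I_j$ still contains $[T-r,T]$. On that interval $R$ is an average of the ratios of the two functions $g_j$ belonging to $u'$ and $u$. So by B1, up to the error neglected above,
$$\omega\le C\Delta\big(1-c/\sqrt{\Lambda(m)}\big)^{c\log m}.$$
Together with (13) this proves the theorem. Q.E.D.

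## 5. Lower Bounds.

In this section I assume only that one end, say $+$, is trapping. Write $\gamma=\gamma_+$ and $\zeta_n=Z_+(1^n)$. A run of identical responses already gives the lower bound in (ii). The estimate (14) is standard in renewal theory, and a sharper form appears in [6].

**Theorem 6.** *If $+$ is trapping, then $\varepsilon_m\ge c/m$.*

**Proof:** A factorization of $1^n$ into $k$ pieces has a piece of length at least $n/k$. By Theorem 1 and (2),
$$cn^{-\gamma}\le\zeta_n\le C\sum_kk\,(n/k)^{-\gamma}q^{k-1}\le Cn^{-\gamma}.\tag{14}$$
So $\zeta_{Am}\le\zeta_m/2$ for a fixed integer $A$, and some $n\ge m$ has $\zeta_{n+1}/\zeta_n\le1-c/m$. On the other hand $\limsup\zeta_{n+1}/\zeta_n\ge1$. Since $P(1\mid1^n)=(1-\theta)p_+\zeta_{n+1}/\zeta_n$, the theorem follows. Q.E.D.

The bounds in (iii) and (iv) require histories of a different kind. The idea is to keep two explanations of the responses alive at once. According to one, the state has been near $p_+$ since the remote past. According to the other, it has changed often, and we sustain this explanation by short bursts of zeros. When the bursts cease, the first explanation takes over at a time which depends on the remote past.

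I use Kingman's theorem [12] in the following form. If $\theta<\theta_+$, the distributions
$$\nu_0=\mu,\qquad\nu_{n+1}(dp)=(1-\theta)\frac{p\,\nu_n(dp)}{\int p\,d\nu_n}+\theta\mu(dp)$$
converge weakly to
$$\nu_\infty(dp)=\frac{\theta\,\mu(dp)}{1-p/p_+}+\Big(1-\frac\theta{\theta_+}\Big)\delta_{p_+}(dp).$$
Now $\nu_n$ is the distribution of the next state after the responses $1^n$. Therefore
$$|P_{\nu_\infty}(1\mid w)-P(1\mid w)|\le\varepsilon_{|w|}\quad\text{for every }w.\tag{15}$$

**Theorem 7.** *Let $+$ be trapping. If $\beta_+=1$, then $\varepsilon_m\ge ce^{-C\sqrt{\log m}}$. If $\beta_+>1$, then $\varepsilon_m\ge c$.*

**Proof:** Throughout, $M$ and $Z$ stand for $M_+$ and $Z_+$. Fix $0<\delta<1-p_+$ and put $k=\lfloor\delta d\rfloor$. Since $M(0^k)$ grows exponentially in $k$, we can fix an integer $d$ with
$$M(0^k)\,M(1^{d-k})\ge2 .\tag{16}$$
Our word will consist of *quiet blocks* $1^d$ and *bursts* $0^k1^{d-k}$. Theorem 1(c) and (3) apply uniformly to all its subwords. In particular $M(s,t)$ lies between two constant multiples of $(t-s)^{-\gamma}$, and
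$$\phi(t)=\Big(1-\frac\theta{\theta_+}\Big)^{-1}\int\frac{L_p(0,t)}{L_+(0,t)}\,d\nu_\infty\quad\text{satisfies}\quad1\le\phi(t)\le1+Ct^{1-\gamma}.$$

*The construction.* Let $J$ be large, and put $x_j=2^jd$, $T=x_{J+1}$ and $t_j=T-x_{j+1}$. *Stage* $j$ is the interval $t_j\le t<t_{j-1}$, of length $x_j$. The stages run through $j=J,J-1,\dots,j_*$ and finish at $t_*=T-x_{j_*}$. Put
$$\xi_j=j^{-1/2}\ \text{ if }\gamma=2,\qquad\xi_j=x_j^{1-\gamma/2}\ \text{ if }\gamma>2,\qquad E=\sum_{j=j_*}^J\xi_j .$$
If $\gamma=2$, take $j_*=\lceil C_*\sqrt J\rceil$ with $C_*$ a large constant; then $E\le2\sqrt J$. If $\gamma>2$, take $j_*$ to be a large constant; then $E\le1$.

For $s<t\le T$ let $M^t(s)$ be the value which $M(s,T)$ would have if all letters after the $t$-th were ones. A one multiplies $L_p/L_+$ by $p/p_+\le1$, and a zero multiplies it by at least 1. Hence $M^t(s)$ is nondecreasing in $t$, and
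$$M^t(s)\le M(s,t')\qquad(t\le t'\le T).\tag{17}$$

We define the word and a function $W$ together. Put
$$Q_j=1-\sum_{0\le s<t_j}W(s)M^{t_j}(s),\qquad y_j=\xi_jx_j^{\gamma-1}Q_j,$$
so that $Q_J=1$, and let
$$W(0)=y_J,\qquad W(t)=-\phi(t)+\sum_{0\le s<t}W(s)M(s,t).\tag{18}$$
At each multiple $t$ of $d$ in stage $j$, the next block is a burst if $W(t)<y_j$ and is quiet otherwise. After $t_*$ all letters are ones.

Put $U(t)=y_JZ(0,t)$. Comparing (18) with (1), we see that for $t\ge1$
$$1-\frac{W(t)}{U(t)}=\text{const}\cdot\frac{P_{\nu_\infty}(w_1\cdots w_t)}{P(w_1\cdots w_t)},\tag{19}$$
with a positive factor independent of $t$. We show in three steps that $W/U$ is not too small at $t_*$ and is negative soon afterwards.

*Step 1.* There are constants, independent of $J$ and of sufficiently large $C_*$ or $j_*$, such that
$$cy_j\le W(t)\le Cy_j\quad(t_j\le t\le t_{j-1}),\qquad(1-C_1\xi_j)Q_j\le Q_{j-1}\le Q_j .\tag{20}$$

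We argue by induction in time, choosing $j_*$ last. We require $C_1\xi_{j_*}\le1/10$. The inductive hypothesis then gives $y_j\le y_{j+1}\le2^\gamma y_j$ and $Q_j\ge e^{-2C_1E}$. By our choice of $j_*$, both $x_j$ and $y_j/(1+E)$ are therefore as large as we please.

As long as $W$ has been nonnegative and $W(t)$ is large, (18) gives
$$c_1W(t)\le W(t+1)\le CW(t),$$
with $0<c_1<1$. For the upper bound we use $M(s,t+1)\le CM(s,t)$. Across a burst, (16) and (18) give $W(t+d)\ge2W(t)-C\ge W(t)$. Thus $W\ge c_1^dy_j$ at the ends of blocks, and $W\ge c_1^{2d}y_j$ throughout the stage.

For the upper bound, let $\hat y$ decrease linearly from $y_{j+1}$ at $t_j$ to $y_j$ at $t_{j-1}$, with $y_{J+1}=y_J$. We show that $W\le H\hat y$ for a constant $H$. Let $r$ be a large constant, and let $t_j<t\le t_{j-1}$.

If $t\le r$, or if a burst began in the last $r+d$ trials, then $W\le\hat y$ held at most $r+d$ trials earlier. In this case $W(t)\le C^{r+d}\hat y(t)$, and we take $H=C^{r+d}$.

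Otherwise the last $r$ letters are ones. Split the sum in (18) into the last $r$ terms, the other terms from stages $j$ and $j+1$, and the terms from stages $i\ge j+2$. Such a stage $i$ contributes at most $CHy_ix_i^{1-\gamma}\le CH\xi_i$. Hence
$$W(t)\le H\hat y(t)\big[q(1+Cr/x_j)+Cr^{1-\gamma}+CE/y_j\big].$$
Since $q<1$, the bracket is at most 1 if first $r$ and then $j_*$ is large.

It remains to estimate $Q_j-Q_{j-1}$, which is nonnegative. The new terms, from stage $j$, contribute at most $Cy_jx_j^{1-\gamma}=C\xi_jQ_j$. For $s$ in a stage $i>j$, Theorem 1(c) gives $M^{t_{j-1}}(s)-M^{t_j}(s)\le Cx_jx_i^{-\gamma-1}$. So the old terms contribute at most
$$C\sum_{i>j}2^{j-i}\xi_iQ_i\le C\xi_jQ_j,$$
because $\xi_i\le\xi_j$ and $Q_i\le(10/9)^{i-j}Q_j$. This determines $C_1$ and proves (20).

*Step 2.* There is a constant $C_2$ such that
$$U(t_*)\le2e^{C_2E}\,W(t_*).\tag{21}$$

Let $j(s)$ be the stage of $s$. Put $\sigma(0)=1$ and, for $t\ge1$,
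$$\sigma(t)=2\exp\Big(C_2\sum_{0\le s<t}\xi_{j(s)}/x_{j(s)}\Big).$$
We prove by induction that $U\le\sigma W$ up to $t_*$. Since $U(t)=\sum_{0\le s<t}U(s)M(s,t)$, it is enough by (18) to show that
$$\sum_{0\le s<t}\Big(1-\frac{\sigma(s)}{\sigma(t)}\Big)W(s)M(s,t)\ge\phi(t).\tag{22}$$
All terms are nonnegative. Let $t_j<t\le t_{j-1}$. We have $\phi(t)\le1+CQ_j$. Indeed $Q_J=1$, while for $j<J$ we have $t\ge x_J$ and $Q_j\ge e^{-2C_1E}\ge x_J^{1-\gamma}$.

Consider first the terms from stages $i\ge j+2$. If there are any, then by (17) and (20) their sum is at least
$$1-Q_{j+1}-C\sum_{i\ge j+2}\xi_iQ_i\exp\Big(-C_2\sum_{j<l<i}\xi_l\Big).$$
Here $Q_i\le2Q_j\exp(2C_1\sum_{j<l<i}\xi_l)$, and $\sum_i\xi_i\exp(-\sum_{j<l<i}\xi_l)$ is bounded. So if $C_2\ge2C_1+1$, these terms give at least $1-CQ_j$, with $C$ independent of $C_2$. If there are no such terms, the same bound is trivial, since $Q_j\ge9/10$.

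Consider next the terms with $t-s\le x_j$, which come from stages $j$ and $j+1$. Provided $C_2\xi_{j_*}\le1$, they have $1-\sigma(s)/\sigma(t)\ge cC_2\xi_j(t-s)/x_j$. Their sum is therefore at least
$$cC_2Q_j\;\xi_j^2x_j^{\gamma-2}\sum_{1\le l\le\min(t,x_j)}l^{1-\gamma}.$$
By the choice of $\xi_j$ this is at least $cC_2Q_j$ if $\gamma>2$, and also if $\gamma=2$ and $t\ge x_j^{1/4}$. In these cases (22) follows on taking $C_2$ large and then $j_*$ large.

In the remaining case $\gamma=2$, $j=J$ and $t<x_J^{1/4}$. The term $s=0$ alone is then at least $cy_Jt^{-2}\ge c\sqrt{x_J/J}$, which exceeds $\phi(t)$. This proves (21).

*Step 3.* We show that $W(T+x_{j_*})<0$. For $t\ge t_*$ put
$$g(t)=-\phi(t)+\sum_{0\le s<t_*}W(s)M(s,t),\qquad\text{so that}\qquad W(t)=\sum_{t_*\le s\le t}g(s)\,\zeta_{t-s}.$$
After $t_*$ the function $M(s,t)$ decreases in $t$, and $M(s,T)=M^{t_*}(s)$. Hence $g(t)\le W(t_*)+\phi(t_*)\le Cy_{j_*}$ always, and $g(t)\le-Q_{j_*-1}$ for $t\ge T$. By (14) and (20),
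$$W(T+x_{j_*})\le Cy_{j_*}x_{j_*}^{1-\gamma}-Q_{j_*-1}=C\xi_{j_*}Q_{j_*}-Q_{j_*-1}<0$$
when $j_*$ is large.

*Conclusion.* In the $2x_{j_*}$ trials after $t_*$, the quantity (19) rises from at most $1-\frac12e^{-C_2E}$ to more than 1. By (15) each of these trials multiplies it by at most $1+\varepsilon_{t_*}/p_-$. Since $t_*\ge2^J$,
$$\varepsilon_{2^J}\ge\varepsilon_{t_*}\ge c\,2^{-j_*}e^{-C_2E}.$$
The right side is at least $ce^{-C\sqrt J}$ if $\gamma=2$, and at least a positive constant if $\gamma>2$. As $\varepsilon_m$ is nonincreasing, the theorem follows. Q.E.D.

Theorems 5, 6 and 7 complete the proof of the Main Theorem.

## 6. The Bar and the Disc.

Suppose first that responses are made on a bar $[0,1]$, and that $p(z)$ lies strictly between 0 and 1 and has a continuous negative derivative. Let $f$ be continuous and positive inside the bar, and let it behave like a power at each end. The Regularity Hypothesis then holds with the exponents of $f$. For illustration let $p$ fall linearly from $.9$ to $.1$.

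| Reinforcement density | $\theta_+=\theta_-$ | Behavior of $\varepsilon_m$ |
|---|---|---|
| uniform | $0$ | geometric decrease for every $\theta$ |
| symmetric triangular | $2/(9\log2)\approx.32$ | case (iii) below the critical value |
| $30z^2(1-z)^2$ | $16/45\approx.36$ | no convergence to zero below the critical value |

Suppose next that responses are made on the rim of a disc, with $f$ continuous and positive. Let $p$ be smooth, strictly between 0 and 1, and with nondegenerate critical points. Then $\beta_\pm=-1/2$, and the decrease is geometric for every $\theta$.

These results concern the worst history. The histories used in Section 5 have exponentially small probability, and the unconditional dependence between trials $m$ apart is always at most of order $(1-\theta)^m$. I have not determined the exact power in (ii), the constant in the exponent in (iii), or the behavior at the critical values of $\theta$. Nor have I treated densities with interior zeros.

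## APPENDIX

The linear model has the same mean response recursion as the one-element model [15]. A routine application of Birkhoff's theorem shows that it has no such transition. Under noncontingent reinforcement its state moves from $p$ to $(1-\theta)p+\theta p'$, where $p'$ is an independent sample from $\mu$.

**Theorem.** *In the linear model at asymptote, $\varepsilon_m\le Ce^{-cm}$ for every $0<\theta<1$ and every $\mu$ carried by an interval $[p_-,p_+]\subset(0,1)$.*

**Proof:** For functions on $[p_-,p_+]$ put
$$S_1g(p)=p\int g\big((1-\theta)p+\theta p'\big)\,\mu(dp'),$$
and define $S_0$ with the factor $1-p$ in place of $p$. Write $S_w=S_{w_1}\cdots S_{w_m}$, so that $P_\nu(w)=\int S_w1\,d\nu$.

Let $B_0=1/\min(p_-,1-p_+)$ and $B=2B_0/\theta$. Consider the cone of positive functions whose logarithm has Lipschitz constant $B$, together with zero. Each $S_i$ reduces this constant to $B_0+(1-\theta)B=(1-\theta/2)B$. By B2 its image has finite diameter. By B1 the oscillation of $\log(S_wS_11/S_w1)$ is at most $Ce^{-cm}$. For every $\nu$, the probability $P_\nu(1\mid w)$ is an average of this ratio. Q.E.D.
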